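# A DETERMINISTIC ALGORITHM FOR APPROXIMATING THE VOLUME OF POLYTOPES IN THE CUBE TO SMALL ADDITIVE ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm which finds, with additive error $\epsilon$, the volume of the part of $[0,1]^n$ satisfying $m$ arbitrary linear inequalities. It tests $\exp\big((\log N)^{O(\log\log N)}\big)$ explicit points, where $N=nm/\epsilon$, and these points do not depend on the inequalities. The same holds for Gaussian measure. The proof rests on a geometric fact: the inequalities which are nearly tight at a random, nearly feasible point have normals close to a subspace of very small dimension.

## Introduction

Dyer, Frieze and Kannan [1989] showed that a randomised algorithm can approximate the volume of a convex body with polynomially many calls to a membership oracle. By the results of Elekes [1986] and Bárány and Füredi [1987], a deterministic algorithm cannot. These lower bounds use bodies with enormous numbers of facets. It is a long-standing question (see Dadush [2013]) whether randomness is also needed for a polytope defined by a moderate number of inequalities. Exact computation in that case is #P-hard [Dyer and Frieze 1988].

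The question already arises for the simplest use of randomness. If $P\subseteq[0,1]^n$, then $O(1/\epsilon^2)$ random points give its volume with additive error $\epsilon$. For general convex bodies even this takes exponential time deterministically (Remark 1). We show that for polytopes it takes almost quasi-polynomial time. We construct a list of
$$\exp\big((\log N)^{O(\log\log N)}\big),\qquad N=nm/\epsilon,$$
points which gives, to within $\epsilon$, the volume of every subset of the cube defined by $m$ linear inequalities. Nothing is assumed about the signs, sizes or dependencies of the coefficients, and a membership oracle together with the bound $m$ suffices. There is a similar list for Gaussian measure. It yields relative approximations to the mean width of a convex hull and to the Gaussian measure of a union of half-spaces.

The closest earlier results are pseudorandom generators for intersections of half-spaces. Gopalan, O'Donnell, Wu and Zuckerman [2010] treat product distributions, with a number of points exponential in $m$. Harsha, Klivans and Meka [2012] and Chattopadhyay, De and Servedio [2019] treat Gaussian measure. O'Donnell, Servedio and Tan [2022] treat the discrete cube, and so, through binary expansions, the solid cube. The last three papers have only a power of $\log m$ in the exponent, but it is multiplied by a power of $1/\epsilon$. Thus when $m$ and $1/\epsilon$ are powers of $n$, all these bounds are exponential in a power of $n$, whereas ours is $2^{n^{o(1)}}$. For deterministic estimates of other kinds, see Barvinok and Rudelson [2021] and Gunluk [2026].

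Our result falls short of derandomising the Dyer–Frieze–Kannan algorithm for all polytopes. It gives a useful relative approximation only when the polytope occupies a fraction of the cube which is not too small, for example $2^{-(\log n)^{O(1)}}$.

Our points come from sums of vectors of limited independence with geometrically decreasing weights. This construction, and the method of replacing one summand at a time, are due to Kane [2014], who used them for polynomial threshold functions. Analysing such a step by restricting to a small random neighbourhood follows Kelley and Meka [2022], and goes back to the switching lemma of Håstad [1986].

What is new is the corresponding lemma for polytopes: in a small random neighbourhood, membership can almost always be decided from a few adaptively chosen linear forms. The difficulty is that facets may be nearly dependent at many different scales. We handle each scale by pushing the troublesome points outwards along the gradient of a convex function. Pushing along a single normal is the idea behind Nazarov's [2003] bound on Gaussian surface area. We need to push in many directions at once.

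In §1 we describe the points and state the results. In §2 we prove them, assuming that one replacement step causes little error. That is proved in §3, with the help of the estimates in §4.

### Notation and values used throughout

A *polytope* is an intersection of at most $m$ closed half-spaces in $\mathbf R^n$, and may be unbounded. We take $0<\epsilon\le 1/2$ and put

$$\ell=\lceil\log_2(nm/\epsilon)\rceil,\qquad S=4\ell,\qquad p=\lceil\log_{4/3}(S+3)\rceil,$$
$$D=(\ell^2+1)^p,\qquad R=\ell^2D,\qquad H=(S+1)^2D,$$
$$B=H^2,\qquad k=2H^{12},\qquad \eta=\frac1{8H^4},\qquad \sigma=H^{-13},$$
$$\theta=\frac1{2\ell^5},\qquad \delta=\theta\sigma,\qquad L=\lceil 20\ell/\delta^2\rceil,\qquad \tau_t=(1-\delta^2)^{t/2}.$$

By decreasing $\epsilon$ we may assume that $\ell$ exceeds any given absolute constant, and we do so without comment. Note that $nm\le2^{\ell-1}$ and $H=\ell^{O(\log\ell)}$. Hence any fixed power of $H$, and in particular $L$, is at most $2^{\ell/2}$.

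$G,G',G''$ are independent standard normal vectors. The normal density and distribution function are $\phi$ and $\Phi$. The measure $\mu$ is either Lebesgue measure on $[0,1]^n$ or standard Gaussian measure. We put $T=\Phi$ in the first case and let $T$ be the identity in the second. Applying $T$ to each coordinate, $T(G)$ has law $\mu$.

For a subspace $E$, $\pi_E$ is orthogonal projection onto $E$.

A map $F(w)=(F_1(w_1),\dots,F_n(w_n))$ is *nearly linear* if $F_i(0)=0$ and
$$F_i'(w)=\exp(-\beta_iw-\beta^2w^2/2)$$
for real numbers with $|\beta_i|,|\beta|\le\ell^{-3}$. Each $F_i$ is then entire and increasing on the real line, and
$$|F_i'(w)-1|\le 0.1\quad\text{for all complex }w\text{ with }|w|\le2\ell.\tag{1}$$

## 1. The sample points

Choose $2^{6\ell}$ rationals, symmetric about $0$, the $i$th being within $2^{-6\ell}$ of $\Phi^{-1}((i-\frac12)2^{-6\ell})$. Let $\nu$ be the uniform distribution on them. They lie in $[-\ell,\ell]$.

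Coupling by quantiles, a variable of law $\nu$ is at mean distance at most $2^{-5\ell}$ from a standard normal variable. Indeed each quantile interval has probability $2^{-6\ell}$, the bounded intervals have total length at most $2\ell$, and the conditional mean distance in each of the other two is at most $2\ell$.

Identify the chosen rationals with the field of order $2^{6\ell}$. Evaluating a random polynomial of degree less than $k$ at $n$ distinct field elements gives a vector $Y$ whose coordinates are $k$-wise independent with law $\nu$. Take independent copies $Y^{(1)},\dots,Y^{(L)}$ and put
$$C_t=\sum_{i=1}^t\delta\tau_{i-1}Y^{(i)}.$$

The algorithm is as follows.

1. For each of the $2^{6\ell kL}$ choices of the $L$ polynomials, compute a rational point within distance $2^{-5\ell}$ of $T(C_L)$.
2. Output the fraction of these points, counted with multiplicity, which lie in $P$.

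Since $6\ell kL=\ell^{O(\log\ell)}$, the list can be written down in time $2^{\ell^{O(\log\ell)}}$.

**Theorem 1** For either choice of $\mu$ and every intersection $P$ of at most $m$ half-spaces, the output differs from $\mu(P)$ by at most $\epsilon$.

In the corollaries the data are rational, and we omit a factor polynomial in their length.

**Corollary 1** If $\mu(P)>0$, it can be found deterministically with relative error $\epsilon$ in time $2^{\lambda^{O(\log\lambda)}}$, where $\lambda=\log_2\big(4nm/(\epsilon\mu(P))\big)$.

**Corollary 2** Each of the following can be found deterministically with relative error $\epsilon$ in time $2^{\ell^{O(\log\ell)}}$.

(a) The Gaussian mean width $\mathbf E\max_jv_j\cdot G$ of the convex hull of $m$ given points.

(b) The Gaussian measure of the union of $m$ given half-spaces $a_j\cdot x>b_j$. Here the time has a further factor polynomial in $1+\max_j|b_j|/|a_j|$.

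The main work is in the following statement.

**Theorem 2** If $F$ is nearly linear and $P$ is a polytope, then
$$\Big|\Pr\big(F(\sqrt{1-\sigma^2}\,G+\sigma Y)\in P\big)-\Pr\big(F(G)\in P\big)\Big|\le2^{-2\ell}.$$

## 2. Proof of correctness

We deduce Theorem 1 from Theorem 2. Put $X_t=T(C_t+\tau_tG)$, so that $X_0$ has law $\mu$. Fix $1\le t\le L$, write $\tau=\tau_{t-1}$, and let
$$c=C_{t-1}+\tau\sqrt{1-\theta^2}\,G',\qquad W=\sqrt{1-\sigma^2}\,G+\sigma Y^{(t)}.$$
Since $\delta=\theta\sigma$, the vectors $X_{t-1}$ and $X_t$ have the laws of $T(c+\tau\theta G)$ and $T(c+\tau\theta W)$ respectively.

Each coordinate of $C_{t-1}$ is a sum of independent symmetric variables bounded by $\delta\tau_{i-1}\ell$, and $\sum_i\delta^2\tau_{i-1}^2\le1$. By the inequality of Hoeffding [1963] and the normal tail bound, $\max_i|c_i|\le2\ell^2$ except with probability $4ne^{-\ell^2/2}$. Fix such a $c$, and put
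$$F_i(w)=\frac{T(c_i+\tau\theta w)-T(c_i)}{\tau\theta\,T'(c_i)}.$$
This map is nearly linear. When $T=\Phi$ we have $\beta_i=c_i\tau\theta$ and $\beta=\tau\theta$, and otherwise $F$ is the identity. The condition $T(c+\tau\theta w)\in P$ says that $F(w)$ lies in an affine image of $P$. So Theorem 2 gives
$$|\Pr(X_t\in P)-\Pr(X_{t-1}\in P)|\le2^{1-2\ell}.$$
Summing over $t$, for every polytope $P$,
$$|\Pr(X_L\in P)-\mu(P)|\le L\,2^{1-2\ell}\le\epsilon/4.\tag{2}$$

Let $X$ be the point computed by the algorithm from the same polynomials as $X_L$. The map $T$ does not increase distances, and $\tau_L\le e^{-10\ell}$. So by Markov's inequality $|X-X_L|\le2^{1-5\ell}$, except with probability $\epsilon/4$.

Obtain $P^+$ and $P^-$ by moving each defining hyperplane of $P$ outwards and inwards by $2^{1-5\ell}$. Then
$$\Pr(X_L\in P^-)-\epsilon/4\le\Pr(X\in P)\le\Pr(X_L\in P^+)+\epsilon/4.$$
A unit vector has a coordinate of size at least $n^{-1/2}$, so a slab of width $w$ has $\mu$-measure at most $w\sqrt n$. Hence $\mu(P^+\setminus P^-)\le m\sqrt n\,2^{2-5\ell}\le\epsilon/4$. Applying (2) to $P^+$ and $P^-$ proves Theorem 1. ■

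For Corollary 1, run the algorithm with errors $2^{-i}$ for $i=1,2,\dots$, until the output is at least $(1+1/\epsilon)2^{-i}$. At that point $2^{-i}\le\epsilon\mu(P)$. It is reached at the latest when $2^{-i}\le\epsilon\mu(P)/3$. ■

For Corollary 2(a), translate so that $v_1=0$, and let $d=\max|v_j|$. The mean width is at least $d/\sqrt{2\pi}$, and it equals
$$\int_0^\infty\Pr(\max_jv_j\cdot G>t)\,dt.$$
The part with $t>d\ell$ is at most $mde^{-\ell^2/2}$. The integrand is monotone, so the rest is within $\epsilon d/10$ of any Riemann sum of mesh at most $\epsilon d/10$. Use Theorem 1 to find each value of the integrand to within $\epsilon/(10\ell)$.

For (b), let $p_j$ be the measure of the $j$th half-space. Let $q_j$ be the probability, conditional on this half-space, of lying in no earlier one. The union has measure $\sum p_jq_j\ge\frac1m\sum p_j$. The $p_j$ are one-dimensional integrals, so it suffices to find each $q_j$ to within $\epsilon/(2m)$.

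Given $a_j\cdot G=t$, the probability of lying in no earlier half-space is the Gaussian measure of a polytope. By Prékopa's theorem that marginals of log-concave functions are log-concave, this probability is unimodal in $t$. It therefore has total variation at most $2$. Divide the range $t>b_j$ into $\lceil8m/\epsilon\rceil$ equally likely intervals, apply Theorem 1 with error $\epsilon/(4m)$ at one rational point of each, and average. ■

## 3. A polytope is locally simple

Throughout this section $F$ is nearly linear, and $P$ is defined by the inequalities $f_j(x)=a_j\cdot x-b_j\le0$, where $|a_j|=1$.

Let $0\le q<S$ be an integer, and put $\rho=2^{-q}$ and $\zeta=2\eta\rho$. Call a point $x$ *$q$-degenerate* if

(i) $f_j(x)\le\zeta$ for every $j$, and

(ii) there are $M=(S+1)D$ indices with $f_j(x)\ge-\zeta$ whose normals $a_j$ span a parallelepiped of $M$-volume at least $(\rho/2)^M$.

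Call $x$ *bad* if it is $q$-degenerate for some $q$, or if $|f_j(x)|\le2^{-S}$ for some $j$.

**Lemma 1** $F(G)$ is bad with probability at most $2^{1-3\ell}$.

**Proof** On the event $|G_i|\le\ell$, the variable $F_i(G_i)$ has density at most $1/2$, by (1). So the probability that some $|f_j(F(G))|\le2^{-S}$ is at most $2ne^{-\ell^2/2}+m\sqrt n\,2^{-S}\le2^{-3\ell}$.

Let $e^{-V}$ be the density of $F(G)$. Proposition 2 of §4 gives a set of *typical* points, of probability at least $1-2^{-5\ell}$, with two properties. If $x$ is typical and $E$ is spanned by at most $D$ of the normals, then
$$|\pi_{E^\perp}a_j\cdot\nabla V(x)|\le R\,|\pi_{E^\perp}a_j|\quad\text{for all }j,\tag{3}$$
$$V(x+v)\le V(x)+v\cdot\nabla V(x)+1\quad\text{whenever }|v|\le1.\tag{4}$$
It remains to bound the probability of the typical $q$-degenerate points for each $q$.

*Isolating one scale.* Let $x$ be $q$-degenerate. Order the $M$ normals in (ii) greedily, taking at each step the one farthest from the span of those already taken. The successive distances satisfy $1=d_1\ge d_2\ge\dots\ge d_M$, and their product is at least $(\rho/2)^M$.

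We must have $d_D\ge\rho/4$. Otherwise $(\rho/2)^M<(\rho/4)^{M-D}$, which gives $2^M<2^{(q+2)D}\le2^M$. Thus for $t\le D$,
$$H^4\le d_t/\zeta\le2^{q+2}H^4\le H^{4(S+3)}.$$
Put $A_i=H^{4(4/3)^i}$. Define the *level* of $t\le D$ to be the least $i\ge1$ with $d_t/\zeta\le A_i$. Then $i\le p$ and $d_t/\zeta\ge A_i^{3/4}$.

Some level contains at least $\ell^2(h+1)$ indices, where $h$ is the number of indices of higher level. For if not, each level would multiply the running value of $h+1$ by less than $\ell^2+1$, and we would have $D+1<(\ell^2+1)^p=D$.

Take such a level $i$. Let $E$ be the span of the first $h$ normals, and write
$$A=A_i,\qquad s=\ell^2(h+1)\le D,\qquad c_j=\frac{\pi_{E^\perp}a_j}{\zeta A}\quad(1\le j\le m).$$
For a set $J$ of indices let $\Delta_J$ be the Gram determinant of $\{c_j:j\in J\}$. Call $J$ *admissible* if $|J|=s$, $\Delta_J>0$, and $|c_j|\le1$ for all $j\in J$. Put $u_j=f_j/\zeta$.

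The next $s$ normals in the greedy order form an admissible set, whose Gram determinant is $\prod_{t=h+1}^{h+s}(d_t/\zeta A)^2\ge A^{-s/2}$. So $x$ has the following property.

$(*)$ All $u_j(x)\le1$, and some admissible $J^*$ has $\Delta_{J^*}\ge A^{-s/2}$ and $u_j(x)\ge-1$ for $j\in J^*$.

*Pushing outwards.* Now fix $q$, $i$ and the $h$ normals spanning $E$. Let $Q$ be the set of typical points with property $(*)$. We claim that $Q$ has probability at most $2^{-s}$.

We may assume that admissible sets exist. For each of them define the convex function
$$w_J(x)=\ln\Delta_J+\sum_{j\in J}\big(u_j(x)+e^{u_j(x)}\big).$$
Let $w=\max_Jw_J$, and let $J(x)$ be the first set, in some fixed order, which attains the maximum at $x$. With $\alpha=1/(4DR)$, put
$$\Theta(x)=x+\alpha\sum_{j\in J(x)}\big(1+e^{u_j(x)}\big)c_j=x+\frac\alpha A\,\pi_{E^\perp}\nabla w_{J(x)}(x).$$

The map $\Theta$ is one-to-one. Indeed, if $\Theta(x)=\Theta(x')$ then $x-x'\in E^\perp$. The vector $\nabla w_{J(x)}(x)$ is a subgradient of the convex function $w$ at $x$, and subgradients are monotone. Therefore
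$$0=(\Theta(x)-\Theta(x'))\cdot(x-x')\ge|x-x'|^2.$$

On the set where $J(x)=J$, the map $\Theta$ agrees with a smooth map. The derivative of that map induces the identity on $\mathbf R^n/E^\perp$, and on $E^\perp$ it equals
$$I+\alpha A\sum_{j\in J}e^{u_j}c_jc_j^{\mathsf T}.$$
Its determinant is at least the product of the nonzero eigenvalues of the second term, which is
$$(\alpha A)^s\exp\Big(\ln\Delta_J+\sum_{j\in J}u_j\Big).$$
For $x\in Q$ all $u_j\le1$. So the expression inside the exponential is at least
$$w(x)-es\ \ge\ w_{J^*}(x)-es\ \ge\ -\tfrac s2\ln A-(1+e)s.$$
The Jacobian on $Q$ is thus at least $(\alpha\sqrt A/42)^s$. This is at least $15^s$, since $\sqrt A\ge H^2\ge256\ell^4D^2$ and $\alpha=1/(4\ell^2D^2)$.

Finally, for $x\in Q$ the displacement $v=\Theta(x)-x$ has $|v|\le4\alpha s\le1$. By (3), $v\cdot\nabla V(x)\le4\alpha sR\le1$. So (4) gives $e^{-V(\Theta(x))}\ge e^{-2}e^{-V(x)}$.

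Partition $Q$ according to $J(x)$ and change variables on each part. The images are disjoint, so
$$1\ge\int_{\Theta(Q)}e^{-V}\ge e^{-2}\,15^s\int_Qe^{-V},$$
which proves the claim.

Summing over $q$, $i$, $h$ and the choices of $h$ normals, the typical degenerate points have probability at most
$$Sp\sum_{h\ge0}m^h2^{-\ell^2(h+1)}\le2^{-5\ell}.$$
Lemma 1 follows. ■

We now look at a small neighbourhood. Fix $g\in\mathbf R^n$ with all $|g_i|\le\ell$. Let $\Gamma$ have independent coordinates, each standard normal conditioned to lie in $[-B,B]$. Let $Y^\circ$ have fully independent coordinates of law $\nu$. With $\Gamma$ independent of $Y$ and $Y^\circ$, put
$$U=F(g+\sigma\Gamma+\sigma Y),\qquad U^\circ=F(g+\sigma\Gamma+\sigma Y^\circ).\tag{5}$$

**Lemma 2** $\ |\Pr(U\in P)-\Pr(U^\circ\in P)|\le\Pr(U^\circ\text{ is bad})+5\cdot2^{-4\ell}$.

**Proof** The two vectors have the same mean $z$. For a point $x$ and a subspace $E$ write
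$$r_j=|\pi_{E^\perp}a_j|,\qquad \hat f_j=f_j\big(z+\pi_E(x-z)\big).$$
The following procedure tries to decide whether $x\in P$. It starts with $E=\{0\}$ and all indices *live*, and repeats three steps.

(a) If some live $j$ has $\hat f_j>\eta r_j$, answer "no".

(b) Discard every live $j$ with $\hat f_j\le-\eta r_j$. If no live index remains, answer "yes".

(c) If $H$ indices have already been selected, give up. Otherwise select the first live $j$ with the largest $r_j$, and replace $E$ by the span of $E$ and $a_j$.

Call $x$ *accurate* if $|f_j(x)-\hat f_j|\le\eta r_j$ for all $j$ and all $E$ spanned by at most $H$ normals. For an accurate point, any answer given is correct.

We have $f_j(x)-\hat f_j=\pi_{E^\perp}a_j\cdot(x-z)$. The coordinates of $U-z$ are $k$-wise independent, have mean zero, and by (1) are bounded by $5\sigma B$. By Proposition 1 and Markov's inequality, $U$ fails to be accurate with probability at most
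$$2(m+1)^{H+1}\big(5\sigma B\sqrt k/\eta\big)^k\le2(m+1)^{H+1}(57/H)^k\le2^{-4\ell}.$$
The same holds for $U^\circ$.

Next we show that an accurate point on which the procedure gives up is bad. Let $\rho_t$ be the value of $r_j$ at the $t$th selection. The subspace grows and the live set shrinks, so $1\ge\rho_1\ge\dots\ge\rho_H$. At the $t$th selection every live index has $|f_j(x)|\le2\eta\rho_t$, and every discarded index has $f_j(x)\le0$.

If $\rho_H\le2^{-S}$, then some $|f_j(x)|\le2^{-S}$. Otherwise there is a $q<S$ for which at least $H/S\ge(S+1)D$ of the $\rho_t$ lie in $(2^{-q-1},2^{-q}]$. Any one of these selections gives (i). Each of the corresponding normals is at distance more than $2^{-q-1}$ from the span of its predecessors, so together they give (ii). Thus $x$ is $q$-degenerate.

Finally, fix a sequence of at most $H$ indices. Consider the event that the procedure selects exactly this sequence and then answers "yes". It is determined by at most $2m(H+1)\le2^{2\ell}$ linear inequalities in $x$, whose normals lie in the span of the selected $a_j$. By Proposition 4, its probabilities for $U$ and $U^\circ$ differ by at most $2^{-2\ell H}$. There are at most $2^{\ell H}$ sequences. So the probabilities of "yes" differ by at most $2^{-4\ell}$, and likewise those of "no".

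Let $y_1$ and $y_0$ be the probabilities of "yes" and "no" for $U^\circ$. We have shown that $\Pr(U\in P)$ and $\Pr(U^\circ\in P)$ both lie in
$$[\,y_1-2\cdot2^{-4\ell},\ 1-y_0+2\cdot2^{-4\ell}\,],$$
and that $1-y_0-y_1\le\Pr(U^\circ\text{ is bad})+2^{-4\ell}$. ■

**Proof of Theorem 2** Let $g=\sqrt{1-2\sigma^2}\,G$ be random in (5). Replacing $\Gamma$ by $G'$ changes the laws by at most $2ne^{-B^2/2}\le2^{-4\ell}$ in total variation. So $U$ is within $2^{-4\ell}$ of $F(\sqrt{1-\sigma^2}\,G+\sigma Y)$ in total variation.

We can couple $Y^\circ$ with $G''$ so that $\mathbf E|Y^\circ-G''|\le n2^{-5\ell}$. Translating $G'$ by a vector $v$ changes its law by at most $|v|$. So $U^\circ$ is within $2\cdot2^{-4\ell}$ of $F(G)$ in total variation.

Also $\max|g_i|\le\ell$ except with probability $2^{-4\ell}$. Average Lemma 2 over $g$ and apply Lemma 1. The total error is at most $2^{1-3\ell}+11\cdot2^{-4\ell}\le2^{-2\ell}$. ■

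## 4. Technical Results

**Proposition 1** Let $W_1,\dots,W_n$ be $k$-wise independent with mean zero. Suppose that $|W_i|\le\omega_i$ and $\sum\omega_i^2\le\omega^2$. Then
$$\mathbf E\Big(\sum W_i\Big)^k\le2(\omega\sqrt k)^k.$$

**Proof** The moment is the same as for fully independent variables. For these, Hoeffding's inequality gives $\Pr(|\sum W_i|\ge t)\le2e^{-t^2/2\omega^2}$. Since $k$ is even, integration bounds the moment by $2(2\omega^2)^{k/2}(k/2)!\le2(\omega\sqrt k)^k$. ■

**Proposition 2** With probability at least $1-2^{-5\ell}$, the point $x=F(G)$ satisfies (4), and satisfies (3) for every $E$ spanned by at most $D$ normals.

**Proof** We have $V(x)=\sum V_i(x_i)$, where $e^{-V_i(F_i(w))}=\phi(w)/F_i'(w)$. Differentiating,
$$V_i'(F_i(w))=\frac{w-\beta_i-\beta^2w}{F_i'(w)},$$
$$V_i''(F_i(w))=\frac{1-\beta^2+(w-\beta_i-\beta^2w)(\beta_i+\beta^2w)}{F_i'(w)^2}.$$
So $|V_i'|\le2\ell$ when $|w|\le\ell$, and $V_i''\le2$ when $|w|\le2\ell$.

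Except with probability $2ne^{-\ell^2/2}$, all $|G_i|\le\ell$. In that case (1) shows that $[x_i-1,x_i+1]\subseteq F_i([-2\ell,2\ell])$, and (4) follows from Taylor's theorem.

Let $\xi_i$ equal $V_i'(x_i)$ if $|G_i|\le\ell$, and zero otherwise. The $\xi_i$ are independent and bounded by $2\ell$. Since $V_i'e^{-V_i}$ is the derivative of $-e^{-V_i}$, we have $|\mathbf E\xi_i|\le e^{-\ell^2/2}$. So for a unit vector $u$, Hoeffding's inequality gives
$$\Pr(|u\cdot\xi|>R)\le2\exp\big(-(R-1)^2/8\ell^2\big).$$
At most $(m+1)^{D+1}$ directions occur in (3), and $R=\ell^2D$. A union bound completes the proof. ■

In the last two Propositions, $U$ and $U^\circ$ are given by (5), with $g$ fixed and all $|g_i|\le\ell$. Comparing distributions through their Fourier transforms is a familiar device in this subject; see Gopalan, Kane and Meka [2018].

**Proposition 3** For every $\xi\in\mathbf R^n$,
$$|\mathbf Ee^{\mathrm i\xi\cdot U}-\mathbf Ee^{\mathrm i\xi\cdot U^\circ}|\le2^{-H^3}.$$

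**Proof** Suppose first that $\sigma|\xi|\le2B$, and condition on $\Gamma$. Then $\xi\cdot U$ is a constant plus $\sum W_i$, where $W_i$ is a function of $Y_i$ with mean zero and $|W_i|\le3\sigma\ell|\xi_i|$. Proposition 1 applies with $\omega=6B\ell$. The first $k$ moments of the sum are the same for $Y$ and $Y^\circ$. Expanding the exponential to degree $k-1$, the difference is at most
$$\frac{4(\omega\sqrt k)^k}{k!}\le4\Big(\frac{e\omega}{\sqrt k}\Big)^k\le2^{-H^3}.$$

Now suppose that $\sigma|\xi|>2B$. We show that both expectations are small. Condition on $Y$ or $Y^\circ$ being $y$. The expectation becomes a product, whose $i$th factor is
$$\frac1\kappa\int_{-B}^B\exp\big(\mathrm i\xi_iF_i(g_i+\sigma y_i+\sigma t)\big)\phi(t)\,dt,\qquad \kappa=\int_{-B}^B\phi\ \ge\frac12.$$
By conjugation we may take $\xi_i\ge0$. Put $h_i=\min(\sigma\xi_i/2,B)$.

Consider the integrand at $t+\mathrm iv$, where $|t|\le B$ and $0\le v\le h_i$. By (1) the imaginary part of $F_i$ there is at least $\sigma v/2$. So the integrand has modulus at most
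$$\phi(t)\exp(v^2/2-\xi_i\sigma v/2)\le\phi(t)e^{-v^2/2}.$$
Move the path of integration to the other three sides of this rectangle. The factor then has modulus at most $e^{-h_i^2/2}+2e^{-B^2/2}$. It also has modulus at most $1$.

Since $\sum h_i^2\ge B^2$, the product has modulus at most $(2n+1)e^{-B^2/2}\le2^{-H^3-1}$. ■

**Proposition 4** Let $E$ be a subspace of dimension $d\le H$. Suppose an event is determined by at most $2^{2\ell}$ linear inequalities with normals in $E$. Then its probabilities for $U$ and $U^\circ$ differ by at most $2^{-2\ell H}$.

**Proof** Inequalities with zero normal are constant and may be ignored. Put $\lambda=2^{-3\ell H}$, and let $Z$ be an independent standard normal vector in $E$.

Let $u\in E$ be a unit vector, and choose $i$ with $|u_i|\ge n^{-1/2}$. Conditioning on everything except $\Gamma_i$ and using (1), we see that $u\cdot U$ has density at most $\sqrt n/(2\sigma)$. Thus adding $\lambda Z$ changes the truth of a given inequality with probability at most $\lambda\sqrt n/\sigma$. It changes the event with probability at most $2^{4\ell}\lambda$. The same holds for $U^\circ$.

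By Fourier inversion and Proposition 3, the densities of $\pi_EU+\lambda Z$ and $\pi_EU^\circ+\lambda Z$ differ everywhere by at most $2^{-H^3}\lambda^{-d}$.

Both $U$ and $U^\circ$ lie within distance $\sqrt n$ of $F(g)$. So both densities have all but $2He^{-1/(2\lambda^2)}$ of their mass in one cube of side $2^{\ell+1}$ in $E$. The total difference is therefore at most
$$2^{4\ell+1}\lambda+2^{-H^3}(2^{\ell+1}/\lambda)^H+4He^{-1/(2\lambda^2)}\le2^{-2\ell H}.$$
■

## 5. Remarks

**Remark 1** Some bound on the number of facets is necessary, by the argument of Elekes [1986]. Centre the cube at the origin. A point $x$ in the convex hull of points $x_1,\dots,x_M$ of the cube satisfies $|x|^2\le x\cdot x_i$ for some $i$. For uniform $x$, the quantity $|x|^2-x\cdot x_i$ is a sum of $n$ independent bounded terms with total mean $n/12$. So the hull has volume at most $Me^{-cn}$ for an absolute constant $c>0$. A deterministic algorithm cannot distinguish the cube from the hull of those of its queries which lie in the cube.

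**Remark 2** The factor $\log\ell$ in the exponent comes only from the $p$ levels in Lemma 1. At each level we pay for naming all the normals of the higher levels. If Lemma 1 holds with $D$ polynomial in $\ell$, the rest of the proof gives a list of quasi-polynomial length. We conjecture that it does.

**Remark 3** No fixed list of subexponential length can give relative approximations for all polytopes. By repeated halving, a list of $M$ points misses some box of volume at least $1/(4M)$. So a full deterministic counterpart of the Dyer–Frieze–Kannan theorem for polytopes must adapt to the polytope. Whether there is one which runs in time $2^{n^{o(1)}}$ when $m$ is polynomial in $n$ is not settled here.
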